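# Optimal Residual Balance for the One-way ANOVA Model in Complex Surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey-weighted estimation of the one-way analysis of variance (ANOVA) model relies on balance of the weighted residuals within clusters. We ask how much balance any design can achieve when it draws a fixed number $n$ of the $N$ units in a cluster with prescribed, informative inclusion probabilities. The mean squared imbalance determines the bias of the weighted within-cluster variance. As clusters grow, the double-weighted pseudo posterior is consistent exactly when this imbalance vanishes. We prove a dichotomy that depends only on the two tails of the size measure. If an explicit tail condition fails, then for every $n$ the bias is bounded away from zero under all designs. If it holds, then for all sufficiently large $n$ the least bias is $N^{-2(n-1)+o(1)}$. Four units per cluster suffice for equal probabilities and for symmetric quadratic size measures, and they give bias $N^{-6+o(1)}$.

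## 1 Introduction

Marginal sampling weights give consistent estimators of fixed effects under informative sampling. Variance components are harder, because they depend on which units are drawn together. Pairwise likelihood solves this problem at the price of joint inclusion probabilities (Rao, Verret and Hidiroglou, 2013; Yi, Rao and Li, 2016). Methods based on marginal weights alone usually require large samples within clusters (Pfeffermann et al., 1998; Rabe-Hesketh and Skrondal, 2006), and Slud (2020) gives informative designs under which the variance components are not identified.

Savitsky, Williams and Srivastava (2020) study a pseudo posterior for the one-way ANOVA model that weights both the likelihood and the prior of the random effects. They replace large within-cluster samples by a condition, their (C4)(ii), that the weighted residuals in each cluster be balanced. They discuss stratification as a way to meet it, and their simulations classify designs by the symmetry of the size measure.

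Our focus is whether balance is attainable at all. A size measure fixes only the marginal inclusion probabilities, and many designs share these. We ask for which size measures some design balances the residuals with a fixed number of units per cluster, and how small the remaining bias can be.

We find that symmetry matters only in the tails, and only up to constant factors. When balance is possible, the best design is far better than the usual ones. With equal probabilities and $n=4$, simple random sampling has mean squared imbalance $1/4-1/N$ in units of the residual variance, while the optimum is $N^{-6+o(1)}$.

Section 2 relates imbalance to bias. Section 3 states the main results, and Section 4 applies them to particular size measures. Proofs are in the appendices.

## 2 Weighted Estimation and Residual Balance

A cluster consists of responses
$$y_i=\mu+a+\epsilon_i,\qquad a\sim\mathcal N(0,\sigma_a^2),\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),\qquad i=1,\dots,N,$$
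with all terms independent. We choose units so that the true $\sigma^2$ is $1$. A size measure $x:\mathbb R\to[1,\infty)$ prescribes
$$\pi_i=nx_i/X,\qquad x_i=x(\epsilon_i),\qquad X=\sum_{i=1}^N x_i .$$
On the exceptional event that some $\pi_i$ exceeds $1$, we use $\pi_i=n/N$. Under our assumptions this event has probability $O(N^{-A})$ for every $A$.

A *design* is a distribution $p$ on the $n$-element subsets $s$ of the cluster that has these inclusion probabilities. It may depend on the residuals. With $w_i=1/\pi_i$, put
$$\hat N=\sum_{i\in s}w_i,\qquad \hat y=\hat N^{-1}\sum_{i\in s}w_iy_i,\qquad SS=\sum_{i\in s}w_i(y_i-\hat y)^2 .$$
Let $\bar y$ and $\bar\epsilon$ be the means over the whole cluster. We measure imbalance by
$$B(p)=\mathbb E\Big[\frac{\hat N}{N}(\hat y-\bar y)^2\Big],\qquad B_{N,n}=\inf_p B(p),$$
where the expectation is over both the model and the design. For a realized cluster, the best design solves a finite linear program.

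Since $\sum_{i\in s}w_i(y_i-\bar y)^2=SS+\hat N(\hat y-\bar y)^2$, we have
$$\mathbb E[SS]=(N-1)-N\,B(p). \tag{1}$$
Over many clusters, the weighted within mean square $\sum_kSS_k/\sum_k(\hat N_k-1)$ therefore underestimates $\sigma^2$ by exactly $NB(p)/(N-1)$.

Off the exceptional event, $\hat N(\hat y-\bar y)=(X/n)T_s$, where
$$T_s=\sum_{i\in s}\frac{\epsilon_i-\bar\epsilon}{x_i},\qquad\text{and}\qquad \frac{T_s^2}{n^2}\le\frac{\hat N}{N}(\hat y-\bar y)^2\le \max_i x_i^2\,\frac{T_s^2}{n^2}. \tag{2}$$

Condition (C4)(ii) is stated for the expectation of a weighted residual mean. The next proposition shows that the mean square is what governs consistency in large clusters. To isolate the second stage, we observe $m$ independent clusters with cluster weights $1$. The double-weighted pseudo likelihood of a cluster is then
$$\int\prod_{i\in s}\mathcal N(y_i\mid\mu+a,\sigma^2)^{w_i}\,\mathcal N(a\mid0,\sigma_a^2)\,da .$$

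**Proposition 1.** *Let $x$ have at most polynomial growth. Fix $n$, let $m,N\to\infty$, and use a design $p_N$ in each cluster. Let the prior for $(\mu,\sigma_a^2,\sigma^2)$ have a positive continuous density on a compact box in $\mathbb R\times(0,\infty)^2$ whose interior contains the truth. Then the pseudo posterior concentrates at the truth, in probability, if and only if $B(p_N)\to0$.*

Minimizing $B(p)$ is a problem of balanced sampling. The cube method of Deville and Tillé (2004) respects the inclusion probabilities and balances up to a rounding term; see also Davezies, Hollard and Vergara Merino (2024). Its rounding bound for a weighted mean is of order $1/n$ and does not improve with $N$. Hasler, Eustache and Tillé (2026) pursue the most balanced design through designs of minimum support. We know of no earlier determination of the order of the optimum for fixed $n$.

Very small imbalances are known when a population is split into halves (Karmarkar et al., 1986; Turner, Meka and Rigollet, 2020). In that setting, choosing between one good sample and its complement gives the correct inclusion probabilities. With $n$ fixed, every unit, however extreme, must be covered by balanced samples with exactly the right total probability. This is a fractional matching problem in a sparse random hypergraph. Krivelevich (1996) treats such problems for independent edges, whereas our edges are all determined by the same $N$ residuals.

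## 3 Attainable Balance

### 3.1 Preliminaries

Let $\epsilon$ be standard normal, with density $\varphi$, and put $g_c(t)=(t-c)/x(t)$. The finite measure
$$\nu(A)=\mathbb E\big[x(\epsilon)\,\mathbb 1\{g_0(\epsilon)\in A\}\big]$$
is proportional to the limiting law of a sampled weighted residual. It has mean zero.

A finite measure is *$n$-mixable* if it is the sum of the $n$ marginals of a finite measure on $\{z\in\mathbb R^n:\sum_jz_j=0\}$. Up to normalization, this is complete mixability with center zero (Wang and Wang, 2011; Wang, 2015). Sums and positive multiples of $n$-mixable measures are $n$-mixable. We call $\nu$ *strictly $n$-mixable* if, for every $n$-mixable $\nu'\le\nu$, the measure $\nu-\eta\nu'$ is $n$-mixable for some $\eta>0$.

The largest weighted residuals of each sign that arise from residuals of size at most $t$ are
$$G_\pm(t)=\max_{0\le u\le t}\frac{u}{x(\pm u)} .$$
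We write $G=\min(G_+,G_-)$ and $\bar G=\max(G_+,G_-)$.

### 3.2 Assumptions

There is a constant $K$ for which the following hold.

- **(A1) (Growth)** The function $x$ is continuous, it is continuously differentiable off a finite set, and $x(t)+|x'(t)|\le K(1+|t|)^K$.
- **(A2) (Approximate monotonicity)** $x(u)\le Kx(v)$ whenever $u$ lies between $0$ and $v$.
- **(A3) (Spread)** $\mathbb P\{g_c(\epsilon)\in A\}\le K\,\mathrm{Leb}(A)^{1/2}$ for all Borel sets $A$ and all $|c|\le1/K$.

Assumption (A2) holds for every bounded size measure and for every size measure that increases away from zero. It implies
$$G_\pm(\lambda t)\le K\lambda\,G_\pm(t)\qquad(\lambda\ge1). \tag{3}$$
Assumption (A3) excludes atoms in the weighted residuals, but allows the inverse square root singularities produced by nondegenerate critical points of $g_c$.

### 3.3 Results for a Given Sample Size

**Theorem 2.** *Assume (A1)–(A3), fix $n$, and let $N\to\infty$.*

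1. *If $n\ge3$, then $B_{N,n}\ge c_0N^{-2(n-1)}$ for some $c_0>0$ and all large $N$.*
2. *If $\nu$ is not $n$-mixable, then $\liminf_NB_{N,n}>0$.*
3. *If $n\ge4$, $\nu$ is strictly $n$-mixable, and*
$$\limsup_{t\to\infty}\frac{\bar G(t)}{G(t/\sqrt{2n})}<n-1, \tag{4}$$
*then $B_{N,n}=N^{-2(n-1)+o(1)}$.*

The exponent comes from counting. Each unit belongs to about $N^{n-1}$ samples, so its best sample typically has imbalance about $N^{-(n-1)}$. Part 3 says that all units can be given nearly their best balance at once, while every inclusion probability is met exactly.

### 3.4 Main Results

We call the size measure *tail balanced* if
$$\sup_{t\ge1}\bar G(t)/G(t)<\infty . \tag{5}$$

**Theorem 3.** *Assume (A1)–(A3).*

1. *If $x$ is not tail balanced, then $\liminf_NB_{N,n}>0$ for every $n\ge2$.*
2. *If $x$ is tail balanced, there is an $n_0$ such that, for every $n\ge n_0$,*
$$B_{N,n}=N^{-2(n-1)+o(1)}. \tag{6}$$
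3. *If $x$ is even and nondecreasing on $[0,\infty)$, then (6) holds for every even $n\ge4$. If $x$ is constant, it holds for every $n\ge4$.*

By Proposition 1, tail balance is thus necessary and sufficient for the existence of designs of fixed size under which the pseudo posterior is consistent as clusters grow. If $x(\pm t)$ is of order $t^{\beta_\pm}$ as $t\to\infty$, the condition reads $\min(\beta_+,1)=\min(\beta_-,1)$.

## 4 Application to Size Measures

In each example below, $g_c$ has at most two critical points, they are nondegenerate, and $1/|g_c'|$ grows at most polynomially away from them. This gives (A3). Assumptions (A1) and (A2) are immediate.

**Equal probabilities.** Here $B_{N,n}$ is the expected least design variance of the sample mean among all equal-probability designs. It satisfies (6) for every $n\ge4$.

**Symmetric quadratic.** The first simulation study of Savitsky, Williams and Srivastava (2020) uses $x(t)=1+\gamma t^2$ with $\gamma>0$. The least bias is $N^{-6+o(1)}$ for $n=4$ and $N^{-18+o(1)}$ for $n=10$.

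**One-sided quadratic.** Their second study includes $x(t)=1+\gamma\max(0,t)^2$ for two values of $\gamma$. No $\gamma>0$ gives tail balance. Hence no stratification, ordering or other choice of joint probabilities makes the bias vanish with $n$ fixed.

**Asymmetric but tail balanced.** The size measure $1+\max(0,t)^4+\min(0,t)^2$ satisfies (5). So does the ramp that rises linearly from $1$ to $\Lambda$ on $[-1,0]$ and is constant on either side. For the ramp, the mirror image of inequality (11) in Appendix C compares the Gaussian tails beyond $(n-1)r$ and $\Lambda r$. Letting $r\to\infty$ shows that vanishing bias requires $n\ge\Lambda+1$. Thus $n_0$ must depend on the size measure.

## 5 Discussion

We have determined which informative size measures permit residual balance with a bounded number of units per cluster, and we have found the exponent of the least bias. The optimal design uses the deviations $y_i-\bar y$ of all units in the cluster. It is therefore a benchmark for informative designs, and the lower bounds apply a fortiori to designs with less information. When a Gaussian frame variable takes the place of $y$, the theorems describe implementable balanced sampling on that variable.

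Several questions remain. We have not removed the factor $N^{o(1)}$, and we do not obtain the rate for $n\le3$ or for measures that are mixable but not strictly so. Part 3 of Theorem 3 does not cover the symmetric quadratic with $n=5$. Finally, our designs do not hold $\hat N$ constant. The rate (6) concerns the bias in (1), and for the pseudo posterior we claim only consistency.

## Appendix A: Proof of Proposition 1

Since $\pi_i\le nx_i/N$, we have $\mathbb E\sum_{i\in s}F(\epsilon_i)\le n\,\mathbb E[x(\epsilon)F(\epsilon)]$ for $F\ge0$. Also $\hat N/N\le X/N$ and $N/\hat N\le\max_{i\in s}x_i$. Hence $\hat N/N$, $N/\hat N$, $SS/N$ and $\hat y$ have moments of every order that are bounded in $N$.

Integrating out $a$ shows that a cluster's log pseudo likelihood is, up to a constant,
$$-\frac{\hat N-1}{2}\log\sigma^2-\frac{SS}{2\sigma^2}-\frac12\log v-\frac{(\hat y-\mu)^2}{2v},\qquad v=\sigma_a^2+\sigma^2/\hat N .$$
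By (1) and Chebyshev's inequality, the sum over clusters, divided by $mN$, equals
$$-\tfrac12\big\{\log\sigma^2+(1-B(p_N))/\sigma^2\big\}+o_P(1)$$
uniformly on the box. The pseudo posterior of $\sigma^2$ therefore concentrates at the point of its range closest to $1-B(p_N)$. This proves necessity, and it proves consistency for $\sigma^2$ when $B(p_N)\to0$.

In that case Cauchy–Schwarz gives
$$\mathbb E(\hat y-\bar y)^2\le B(p_N)^{1/2}\big\{\mathbb E[(N/\hat N)(\hat y-\bar y)^2]\big\}^{1/2}\to0 .$$
The average over clusters of the last two terms of the log pseudo likelihood then converges, uniformly in probability, to
$$-\tfrac12\log\sigma_a^2-\{\sigma_{a0}^2+(\mu-\mu_0)^2\}/(2\sigma_a^2).$$
This function is uniquely maximized at the true values $(\mu_0,\sigma_{a0}^2)$. So the conditional pseudo posterior of $(\mu,\sigma_a^2)$ concentrates there, uniformly in $\sigma^2$. ∎

## Appendix B: Proof of Theorem 2

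Constants $C$ do not depend on $N$ and may change from line to line.

### B.1 Lower bounds

*Part 1.* With probability tending to one, the following event $\mathcal E$ holds:

- the cluster is not exceptional, and $X\le2N\,\mathbb Ex(\epsilon)$;
- $|\bar\epsilon|\le N^{-1/3}$ and $\max_i|\epsilon_i|\le\log N$;
- at least $N/2$ units have $|\epsilon_i|\le1$.

Fix $s$. Given $\bar\epsilon=c$, the residuals in $s$ are normal with mean $c\mathbf 1$ and covariance $I-\mathbf 1\mathbf 1^\top/N$. Their density is at most $C\prod_{i\in s}\varphi(\epsilon_i-c)$, which on $\mathcal E$ is at most $C\prod_{i\in s}\varphi(\epsilon_i)$. By (A3), the density of $g_c(\epsilon)$ is bounded in $L^{3/2}$ uniformly in $c$. Young's inequality then bounds its threefold convolution. Hence $\mathbb P(|T_s|\le\delta,\ \mathcal E)\le C\delta$.

On $\mathcal E$, consider the samples that contain a unit with $|\epsilon_i|\le1$. Each has probability at most $\pi_i\le C/N$. Together they have probability at least $n^{-1}\sum_{|\epsilon_i|\le1}\pi_i\ge1/(4\mathbb Ex(\epsilon))$. Those among them with $|T_s|\le\delta$ have expected total probability at most $CN^{n-1}\delta$. Take $\delta$ to be a small multiple of $N^{-(n-1)}$. Then $|T_s|>\delta$ with probability bounded below, and (2) finishes the proof.

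*Part 2.* Suppose that $B(p_N)\to0$ along a subsequence. List the sampled values $g_{\bar\epsilon}(\epsilon_i)$ in random order. Since $|g_c-g_0|\le|c|$, the law of large numbers shows that each coordinate converges in law to $\nu/\nu(\mathbb R)$. The joint laws are therefore tight. By (2), every limit is carried by the vectors with sum zero. Thus $\nu$ is $n$-mixable. ∎

### B.2 Three lemmas

For the rest of this appendix, fix $n\ge4$ and $0<\tau<1/(4n)$, and put $L=N^\tau$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$. Our bounds are uniform in the indices involved, so polynomially many such events hold together w.o.p. We write $Y=\tilde O(b)$ if, for every fixed $\gamma>0$, $|Y|\le N^\gamma b$ w.o.p.

A *weighting* assigns masses $\psi(s)\ge0$ to the $n$-element sets. Its *load* on unit $i$ is $\sum_{s\ni i}\psi(s)$. A weighting with loads $x_i$ has total mass $X/n$, so it normalizes to a design.

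Let $f_k$ be the density of a sum of $k$ independent uniform variables on $[-1,1]$. It is symmetric, positive on $(-k,k)$, and Lipschitz for $k\ge2$.

The first lemma is an elementary relative of the inequality of Kim and Vu (2000).

**Lemma 4.** *Let $\xi_1,\dots,\xi_Q$ be i.i.d. Let $0\le F\le b$ be a function of $r$ arguments whose expectation over any one argument is at most $a$, whatever the values of the others. Let $W$ be $Q^{-r}$ times the sum of $F$ over ordered $r$-tuples of distinct indices, and let $\lambda=a/Q+b/Q^r$. Then $W-\mathbb EW=\tilde O(\sqrt{a\lambda}+\lambda)$.*

*Proof.* Expand $\mathbb E(W-\mathbb EW)^{2q}$ as a sum over $2q$ tuples. A term vanishes if one tuple is disjoint from the rest. So the tuples of a nonzero term form $j\le q$ connected groups.

Fix one of the finitely many patterns of coincidences among the indices. Order each group so that every tuple after the first meets an earlier one. Bound each factor by $F+a$, integrate from the last tuple to the first, and count the choices of new indices.

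The first tuple of a group contributes at most $2a$. A later tuple contributes at most $2a/Q$ if it has a new index, and at most $(a+b)/Q^r$ otherwise. The pattern thus contributes at most
$$(2a)^j(2\lambda)^{2q-j}\le C_q(\sqrt{a\lambda}+\lambda)^{2q}.$$
Apply Markov's inequality with $q$ large. ∎

In the next two lemmas, $U_1,\dots,U_Q$ are independent and uniform on $[-1,1]$, with $L\le Q\le N$ and $\delta=L/Q^{n-1}$. Put
$$\kappa(u,z)=(n-1)f_{n-2}(z-u)/f_{n-1}(z).$$
As a function of $u$, this is the sum of the marginal densities, relative to the uniform law, of $n-1$ uniform variables conditioned to have sum $z$.

**Lemma 5.** *Fix $\theta>0$. Let $z_i$ be at most $N$ fixed targets with $|z_i|\le n-1-\theta$, such that no interval of length $2\delta$ contains more than $(\log N)^C$ of them. Let $0\le\omega_i\le(\log N)^C$ be fixed, with $\sum_i\omega_i\le Q(\log N)^C$.*

*Then w.o.p. each target has an $(n-1)$-element set $s$ with $|\sum_{j\in s}U_j-z_i|\le\delta$. If $H_{ji}$ is the fraction of these sets that contain $j$, then*
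$$\sum_iH_{ji}\omega_i=Q^{-1}\sum_i\omega_i\,\kappa(U_j,z_i)+\tilde O(L^{-1/2}).$$

*Proof.* Apply Lemma 4 with $r=n-1$, $a=1/2$ and $b=1/(2\delta)$. The number of ordered tuples for target $i$ is
$$2\delta Q^{n-1}\{f_{n-1}(z_i)+\tilde O(L^{-1/2})\},$$
and $f_{n-1}(z_i)$ is bounded below.

Now condition on $U_j$. Up to a factor $1+\tilde O(L^{-1/2})$, the sum $\sum_iH_{ji}\omega_i$ equals $(n-1)W/Q$. Here $W$ is the average in Lemma 4, with $r=n-2$, of
$$F(u)=\sum_i\frac{\omega_i\,\mathbb 1\{|U_j+\sum_ku_k-z_i|\le\delta\}}{2\delta f_{n-1}(z_i)} .$$
Up to logarithmic factors, $a\le Q$ and $b\le1/\delta$, so $\lambda\le Q/L$. Hence $W-\mathbb EW=\tilde O(QL^{-1/2})$. Since $f_{n-2}$ is Lipschitz, $(n-1)\mathbb EW/Q$ equals the stated main term within the stated error. ∎

The last lemma turns approximate loads into exact ones. It plays the role of an absorber in the sense of Rödl, Ruciński and Szemerédi (2006).

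**Lemma 6.** *Suppose that $Q\ge N/C$. There is a $\vartheta_0>0$ such that the following holds w.o.p. Every vector $r$ with $\max_j|r_j-f_{n-1}(U_j)|\le\vartheta_0$ is the load vector of a weighting whose sets all satisfy*
$$\Big|\sum_{j\in s}U_j-\zeta_r\Big|\le3\delta,\qquad \zeta_r=n\sum_jr_jU_j\Big/\sum_jr_j .$$

*Proof.* For $\zeta\in\delta\mathbb Z\cap[-1,1]$, define
$$h(s)=\frac{(n-1)!}{2L}\,\mathbb 1\Big\{\Big|\sum_{j\in s}U_j-\zeta\Big|\le\delta\Big\},\qquad M_{ij}=\sum_{s\ni i,j}h(s).$$
For $y\ge0$, the weighting $h(s)\sum_{j\in s}y_j$ has loads $My$. Row $i$ of $M$ has sum $nM_{ii}$. Lemma 4 gives $M_{ii}=f_{n-1}(\zeta-U_i)+\tilde O(L^{-1/2})$. For $i\ne j$,
$$\mathbb E[M_{ij}\mid U_i,U_j]=(n-1)Q^{-1}f_{n-2}(\zeta-U_i-U_j)+O(Q^{-2}).$$

*The noise is small in spectral norm.* Let $Y$ have zero diagonal and off-diagonal entries $M_{ij}-\mathbb E[M_{ij}\mid U_i,U_j]$. We use the trace method, as in Füredi and Komlós (1981). The trace of $Y^{2q}$ is a sum, over closed walks $i_0,\dots,i_{2q}$ and sets $s_t\ni i_{t-1},i_t$, of
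$$\prod_{t=1}^{2q}\big\{h(s_t)-\mathbb E[h(s_t)\mid U_{i_{t-1}},U_{i_t}]\big\}.$$
Each factor is at most $C/L$ in absolute value. The integral of its absolute value over any one variable is at most $CQ^{-(n-1)}$.

Call step $t$ *full* if $s_t$ introduces $n-1$ indices outside $\{i_0\}\cup s_1\cup\dots\cup s_{t-1}$. Integrate backward and count new indices, as in Lemma 4. A full step contributes $O(1)$, and any other step contributes $O(1/L)$.

In a term with nonzero expectation, each $s_t\setminus\{i_{t-1},i_t\}$ contains an index $k$ that occurs in another set. If $t$ is full, let $t'>t$ be the next step whose set contains $k$. Step $t'$ is not full. Otherwise $k=i_{t'-1}\in s_{t'-1}$, which forces $t'-1=t$ and $k=i_t$.

Different full steps use different indices $k$, so each non-full step is charged at most $n$ times. At least $2q/(n+1)$ steps are therefore not full, and
$$\mathbb E\operatorname{tr}Y^{2q}\le C_qQL^{-2q/(n+1)} .$$
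It follows that $\|Y\|_2=\tilde O(L^{-1/(n+1)})$.

*The smooth part is invertible.* Let $U$ also denote the vector $(U_j)$, and define the symmetric matrix
$$A_{ij}=f_{n-1}(\zeta-U_i)\mathbb 1\{i=j\}+Q^{-1}\{(n-1)f_{n-2}(\zeta-U_i-U_j)+U_iU_j\}.$$
Write $\|\cdot\|_\infty$ for the maximum norm and its operator norm. We claim that $\|A^{-1}\|_\infty\le C$ whenever $|\zeta|$ is small enough and the empirical law of the $U_j$ is close enough to uniform. We use a standard compactness argument (Anselone, 1971).

If the claim fails, there is a sequence along which $\zeta\to0$, the empirical law tends to the uniform law, $\|y\|_\infty=1$ and $\|Ay\|_\infty\to0$. Solving row $i$ for $y_i$ gives $y_i=\phi(U_i)+o(1)$, where the functions $\phi$ are uniformly bounded and uniformly Lipschitz. A subsequence converges to a continuous $\phi\ne0$ satisfying
$$f_{n-1}(u)\phi(u)+\mathbb E\big[\{(n-1)f_{n-2}(u+V_1)+uV_1\}\phi(V_1)\big]=0,$$
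where $V_1,V_2,\dots$ are independent and uniform on $[-1,1]$. Multiplying by $\phi(u)$ and averaging over $u$ gives
$$\frac{f_n(0)}{n}\,\mathbb E\Big[\Big(\sum_{j=1}^n\phi(V_j)\Big)^2\,\Big|\,\sum_{j=1}^nV_j=0\Big]+\big(\mathbb E[V_1\phi(V_1)]\big)^2=0 .$$
The first term forces $\sum_j\phi(u_j)=0$ whenever $\sum_ju_j=0$. So $\phi(0)=0$, $\phi$ is odd and additive, and hence $\phi$ is linear. The second term then forces $\phi=0$. This contradiction proves the claim.

Write $M+UU^\top/Q=A+D$. The estimates above give $\|D\|_\infty\le C$ w.o.p. and $\|D\|_2=\tilde O(L^{-1/(n+1)})$. By symmetry, $\|A^{-1}\|_2\le\|A^{-1}\|_\infty$. For a sufficiently large fixed $q$, w.o.p.,
$$\|(A^{-1}D)^q\|_\infty\le\sqrt Q\,\|A^{-1}D\|_2^q\le\tfrac12 .$$
The Neumann series now gives $\|(A+D)^{-1}\|_\infty\le C$, simultaneously for all small $\zeta$ on the grid.

*Solving for the loads.* We have $\zeta_r=O(\vartheta_0)+o(1)$. Choose grid points $\zeta^\pm$ with $\delta<\pm(\zeta^\pm-\zeta_r)\le2\delta$. For either one,
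$$\|(A+D)\mathbf 1/n-r\|_\infty=O(\vartheta_0)+o(1).$$
If $\vartheta_0$ is small, $y=(A+D)^{-1}r$ is therefore positive. We obtain two nonzero weightings $\psi^\pm$ with loads $r+t^\pm U$ for some real $t^\pm$.

Consider the functional $\Phi(v)=\sum_jv_j(U_j-\zeta_r/n)$. It satisfies $\Phi(r)=0$ and $\Phi(U)>0$. On the loads of $\psi^\pm$ it equals $\sum_s\psi^\pm(s)(\sum_{j\in s}U_j-\zeta_r)$, which has sign $\pm$. Hence $t^-<0<t^+$, and a convex combination of $\psi^+$ and $\psi^-$ has loads exactly $r$. ∎

### B.3 Proof of part 3

We construct a weighting with loads $x_i$. To avoid the dependence caused by $\bar\epsilon$, we work simultaneously for all $c\in N^{-n}\mathbb Z$ with $|c|\le N^{-1/3}$, and we choose $c$ at the end. Put $Z_i=g_c(\epsilon_i)$ and $\beta=(2n)^{-1/2}$. The construction uses auxiliary randomness. This is harmless, because any weighting with loads $x_i$ gives an upper bound for the linear program of the realized cluster.

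**Step 1: Pools and groups.** By (4), there is a $\theta>0$ such that $R_\ell=(1-\theta)G(\beta\ell)$ satisfies
$$R_\ell\le G(\beta\ell)-|c|,\qquad \bar G(\ell)+|c|\le(n-1-\theta)R_\ell$$
for all large integers $\ell$ and all large $N$. Let $\kappa_*$ bound $\kappa(u,z)$ for $|z|\le n-1-\theta$.

On $[-\beta\ell,\beta\ell]$, the function $g_c$ has Lipschitz constant at most $\ell^C$, and its range covers $[-R_\ell,R_\ell]$. So the law of $Z$ on the event $|\epsilon|\le\beta\ell$ has density at least $\ell^{-C}\varphi(\beta\ell)$ on that interval.

Offer each unit independently to at most one pool, choosing pool $\ell$ with probability $\ell^{-2}$. Accept it with a suitable probability depending on $\epsilon$. In this way we obtain disjoint *pools* $P_\ell\subset\{|\epsilon|\le\beta\ell\}$ of probability
$$\rho_\ell=\ell^{-C_1}e^{-\ell^2/(4n)},$$
for a large constant $C_1$, such that $U=Z/R_\ell$ is uniform on $[-1,1]$ given $P_\ell$. Let $\xi_i$ consist of $\epsilon_i$ and its auxiliary variables. The $\xi_i$ are i.i.d.

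Put $\alpha_\ell=\mathbb E[x(\epsilon);|\epsilon|>\ell-1]\le\ell^Ce^{-(\ell-1)^2/2}$. Then
$$\sum_\ell\alpha_\ell R_\ell^2\rho_\ell^{-2(n-1)}<\infty . \tag{7}$$
Choose $\ell_0$ so large that the preceding statements hold for $\ell\ge\ell_0$, and so that $\beta\ell\le\ell-1$ and $\kappa_*\alpha_\ell\le\rho_\ell/2$ for these $\ell$. We use only pools with $\ell\ge\ell_0$, and we call $P_{\ell_0}$ the *core*. Define *groups*
$$V_{\ell_0}=\{|\epsilon|\le\ell_0\}\setminus P_{\ell_0},\qquad V_\ell=\{\ell-1<|\epsilon|\le\ell\}\quad(\ell>\ell_0).$$
Pool $P_\ell$ will supply partners for group $V_\ell$. For $\ell>\ell_0$, its own members lie in groups with smaller indices.

Let $\ell_N=\lceil\{(4n-2)\log N\}^{1/2}\rceil$. For $\ell\le\ell_N$ we have $N\rho_\ell\ge N^{1/(2n)-o(1)}\ge L^2$. The pool sizes therefore satisfy $Q_\ell=N\rho_\ell\{1+\tilde O(1/L)\}$. Put $\delta_\ell=L/Q_\ell^{n-1}$.

We check the spacing hypothesis of Lemma 5. Let $I$ be an interval of length $CR_\ell L(N\rho_\ell)^{-(n-1)}$. By (A3), the expected number of units of $V_\ell$ with $Z\in I$ is at most
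$$CN\alpha_\ell^{1/4}|I|^{3/8}\le CN^{1-3(n-1)/8}L^{3/8}\cdot\alpha_\ell^{1/4}R_\ell^{3/8}\rho_\ell^{-3(n-1)/8}=o(1).$$
Here the factor depending on $\ell$ is bounded, and the single index $\ell_0$ only affects the constant. A binomial tail bound and a union bound show that w.o.p. every such interval contains at most $\log^2N$ of these units.

Condition on the membership of $P_\ell$ and on the data of all units outside it. Apply Lemma 5 with targets $-Z_i/R_\ell$, $i\in V_\ell$, and weights $\omega(\xi_i)$, where $\omega$ is a nonrandom function with $0\le\omega\le x$. These weights are polylogarithmic, and $\mathbb E[x;V_\ell]\le C\rho_\ell$, so the remaining hypotheses hold w.o.p.

Next, condition on $\xi_j$ and apply Lemma 4 with $r=1$ to the sum over targets. Its error, divided by $Q_\ell$, is $\tilde O((N\rho_\ell)^{-1/2})$. We obtain, for $j\in P_\ell$,
$$\sum_{i\in V_\ell}H_{ji}\,\omega(\xi_i)=\rho_\ell^{-1}\,\mathbb E\big[\omega\,\kappa(u,-Z/R_\ell);V_\ell\big]\Big|_{u=U_j}+\tilde O(L^{-1/2}). \tag{8}$$
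The same argument applies with the core in place of $V_\ell$ and with pool $P_{\ell_0+1}$. Let $k_\ell(u)$ be the main term of (8) for $\omega=1$. For $\ell>\ell_0$ we have $k_\ell\le\kappa_*\alpha_\ell/\rho_\ell\le1/2$.

To *serve* a unit $i\in V_\ell$ by the amount $d\ge0$ means to spread mass $d$ evenly over the sets formed by $i$ and one of its sets of partners from Lemma 5. These sets have $|\sum Z|\le R_\ell\delta_\ell$. Serving puts load $d$ on $i$ and load $dH_{ji}$ on $j$.

**Step 2: A reserve.** Define the bounded function
$$e(\xi)=\mathbb 1\{\xi\notin P_{\ell_0}\}+\sum_{\ell\ge\ell_0}\mathbb 1\{\xi\in P_\ell\}\,k_\ell(U)+\mathbb 1\{\xi\in P_{\ell_0}\}\,f_{n-1}(U),$$
and let $\nu_c^e(A)=\mathbb E[e;Z\in A]$.

The measure $\nu_0^e$ is $n$-mixable. Its first two terms arise by joining each $Z$ from $V_\ell$ to $n-1$ uniform variables on $[-R_\ell,R_\ell]$ conditioned to have sum $-Z$. Its last term is a multiple of the marginal law of $n$ uniform variables conditioned to have sum zero.

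Also $\nu_0^e\le C\nu$. By strict mixability, we can fix $\eta>0$ such that $\eta e\le1/2$ and $\nu-\eta\nu_0^e$ is $n$-mixable. Put $\tilde x=x-\eta e$, and let $v_c$ be the density of the measure $\mathbb E[\tilde x;Z\in\cdot\,]$.

We claim that $v_c\to v_0$ in $L^1$ as $c\to0$. By (A3) and Sard's theorem, $g_0'\ne0$ almost everywhere. On a compact interval where $g_0'$ is continuous and nonzero, $g_c\to g_0$ in $C^1$. A change of variables shows that the image under $g_c$ of the Gaussian measure on this interval, with or without the factor $x$, converges in total variation. Finitely many such intervals carry all but an arbitrarily small mass.

Thus $\mathbb E[x;Z\in\cdot\,]$ and each $\mathbb P(Z\in\cdot\,,V_\ell)$ converge in total variation. The $\ell$th pool term of $\nu^e_c$ is the image of $\mathbb P(Z\in\cdot\,,V_\ell)$ under a fixed linear map of norm $n-1$. Dominated convergence over $\ell$ proves the claim.

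**Step 3: The bulk.** Fix $\vartheta>0$ and put $\delta=L/N^{n-1}$. We construct a weighting on sets with $|\sum Z|\le\delta$ whose loads are
$$\tilde x(\xi_i)-x_*(\xi_i)+\tilde O(L^{-1/2}), \tag{9}$$
where $x_*$ is a nonrandom function with $0\le x_*\le x$ and $\mathbb Ex_*\le\vartheta$.

Take a measure on the vectors with sum zero whose marginals add up to $v_0$. Convolve it with the law of
$$\big(hW_1,\dots,hW_{n-1},\ \delta W_n-h\textstyle\sum_{j<n}W_j\big),$$
where the $W_j$ are independent and uniform on $[-1,1]$. The result has a density
$$\Gamma(z)\le C_h\,\delta^{-1}\mathbb 1\{|\textstyle\sum_jz_j|\le\delta\}.$$
Let $\tilde v$ be the sum of its marginal densities. Translation is continuous in $L^1$, so for small fixed $h$ and large $N$ we have $\|\tilde v-v_c\|_1\le\vartheta/(2n+1)$.

Let $\mathcal D=\{|\epsilon|\le A,\ v_c(Z)\ge A^{-2}\}$. For large fixed $A$,
$$\mathbb E[\tilde x;\mathcal D^c]\le\mathbb E[x;|\epsilon|>A]+2(A+1)/A^2\le\vartheta/(2n+1).$$
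The function $\chi=\tilde x\,\mathbb 1_{\mathcal D}/\max\{\tilde v(Z),v_c(Z)\}$ is bounded. The measure $\mathbb E[\chi;Z\in\cdot\,]$ has a density $\bar\chi\le1$, and
$$\int\tilde v\,(1-\bar\chi)\le\|\tilde v-v_c\|_1+\mathbb E[\tilde x;\mathcal D^c].$$

Give each ordered tuple of distinct units the mass
$$N^{-(n-1)}\,\Gamma(Z_{i_1},\dots,Z_{i_n})\prod_j\chi(\xi_{i_j}),$$
and add the masses of tuples that form the same set. Condition on $\xi_i$ and apply Lemma 4 with $r=n-1$, $a=O(1)$ and $b=O(1/\delta)$. The load on $i$ is $x^\circ(\xi_i)+\tilde O(L^{-1/2})$, where $x^\circ$ is obtained by integrating out the other $n-1$ units in each of the $n$ positions. Since $\bar\chi\le1$, we have $0\le x^\circ\le\chi\,\tilde v(Z)\le\tilde x$. Moreover,
$$\mathbb Ex^\circ=n\int\Gamma\prod_j\bar\chi(z_j)\ge\int\tilde v-n\int\tilde v\,(1-\bar\chi)\ge\mathbb E\tilde x-\vartheta .$$
This gives (9) with $x_*=\tilde x-x^\circ$.

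**Step 4: Exact loads.** Work on the event $\max_i|\epsilon_i|\le\ell_N$, intersected with the w.o.p. events above. After Step 3, unit $i$ still requires load $\eta e(\xi_i)+x_*(\xi_i)+o(1)$.

First serve each core unit by the amount $x_*(\xi_i)$ from pool $P_{\ell_0+1}$. Then, for $\ell=\ell_N,\ell_N-1,\dots,\ell_0$, serve each $i\in V_\ell$ by its outstanding requirement $d_i$. We must show that $d_i\ge0$.

Fix $0<\vartheta'\le\eta$. Since $\alpha_\ell/\rho_\ell\to0$, we can choose $\vartheta$ so small that
$$\kappa_*\vartheta/\rho_{\ell_0}+\kappa_*\vartheta/\rho_{\ell_0+1}+\kappa_*\sup_{\ell>\ell_0}\min(\vartheta,\alpha_\ell)/\rho_\ell\le\vartheta'/4 .$$
We prove by downward induction on the group index that
$$|d_i-\eta-x_*(\xi_i)|\le\vartheta' . \tag{10}$$

If $i$ is in no pool, the left side is $o(1)$. The same holds if $i\in P_\ell$ with $\ell>\ell_N$, because $k_\ell=o(1)$ uniformly over such $\ell$.

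Otherwise $i\in P_\ell$ with $\ell_0<\ell\le\ell_N$, and $V_\ell$ has already been served. Apply (8) with $\omega=1$ and with $\omega=x_*$, and use (10) for $V_\ell$ together with $H\ge0$. The load placed on $i$ so far in this step differs from its reserved share $\eta k_\ell(U_i)$ by at most
$$\vartheta'k_\ell(U_i)+\vartheta'/4+o(1)\le3\vartheta'/4+o(1).$$
This proves (10), and hence $d_i\ge0$. Every unit outside the core now has load exactly $x_i$.

The same calculation for $j\in P_{\ell_0}$ shows that its outstanding requirement differs from $\eta f_{n-1}(U_j)$ by at most $\vartheta'(1+\kappa_*/\rho_{\ell_0})+o(1)$. Choose $\vartheta'$ to make this less than $\eta\vartheta_0$. Lemma 6 holds simultaneously for all admissible $r$, so we may apply it to these requirements divided by $\eta$. Multiplying the resulting weighting by $\eta$ completes a weighting $\psi$ with loads exactly $x_i$.

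**Step 5: The imbalance.** W.o.p. we can take $c$ with $|c-\bar\epsilon|\le N^{-n}$, and $X\le CN$. Write $T_s^c=\sum_{i\in s}Z_i$, so that $|T_s-T_s^c|\le nN^{-n}$.

Let $S$ be the sum of $\psi(s)(T_s^c)^2$ over the masses assigned before Lemma 6 was applied. No unit is served by more than $x_i$. Hence
$$S\le CL^2N^{-2(n-1)}\,\Xi,\qquad \Xi=\sum_ix_i\Big(1+\sum_{\ell>\ell_0}R_\ell^2\rho_\ell^{-2(n-1)}\mathbb 1\{|\epsilon_i|>\ell-1\}\Big).$$
The variable $\Xi$ does not depend on $c$, and $\mathbb E\,\Xi\le CN$ by (7).

The weighting from Lemma 6 has total mass at least $N/C$, and its average value of $T_s^c$ is $R_{\ell_0}\zeta_r$. On the other hand,
$$\sum_s\psi(s)T_s^c=\sum_ix_iZ_i=N(\bar\epsilon-c).$$
Cauchy–Schwarz therefore gives $\zeta_r^2\le C(N^{-2n}+S/N)$. The design $p=n\psi/X$ thus satisfies
$$\sum_sp(s)T_s^2\le CL^2N^{-2(n-1)}(1+\Xi/N).$$
On our event $\max_ix_i=N^{o(1)}$. By (2), this event contributes at most $N^{-2(n-1)+2\tau+o(1)}$ to $B_{N,n}$.

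Outside it, use any design. The identity preceding (1) bounds its conditional imbalance by $N^{-1}\sum_i\epsilon_i^2$. The failures of w.o.p. events contribute $O(N^{-A})$ for every $A$, by Cauchy–Schwarz. The event $\max_i|\epsilon_i|>\ell_N$ contributes at most
$$CN\ell_N^2e^{-\ell_N^2/2}\le N^{-2(n-1)+o(1)} .$$
Since $\tau$ may be arbitrarily small, part 1 completes the proof. ∎

## Appendix C: Proof of Theorem 3

### C.1 Necessity of tail balance

If $\sum_jz_j=0$, then $(z_1-(n-1)r)_+\le\sum_{j>1}(-z_j-r)_+$. So if $\nu$ is $n$-mixable, then for all $r\ge0$,
$$\mathbb E\big(\epsilon-(n-1)r\,x(\epsilon)\big)_+\le(n-1)\,\mathbb E\big(-\epsilon-r\,x(\epsilon)\big)_+ . \tag{11}$$
The mirror image, with $\epsilon$ and $-\epsilon$ interchanged outside $x$, also holds. These are cases of the norm condition in Wang (2015, Theorem 5).

Suppose that (5) fails. By reflection, we may assume that $G_+(t)/G_-(t)\to\infty$ along a sequence $t\to\infty$. Take $r=G_-(2t)$. The integrand on the right of (11) vanishes unless $\epsilon<-2t$, so that side is at most $(n-1)\varphi(2t)$.

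By (3), eventually $(n-1)r\le G_+(t)/2$. Let $u\le t$ attain $G_+(t)$. Then $u\ge G_+(1)$ and $u-(n-1)r\,x(u)\ge u/2$. By (A1), the integrand on the left of (11) has Lipschitz constant at most $t^C$ on $[0,t]$. The left side is therefore at least $t^{-C}\varphi(t)$, after increasing $C$.

This contradicts (11) for large $t$. So $\nu$ is not $n$-mixable, and part 2 of Theorem 2 applies.

### C.2 Sufficiency of tail balance

In this subsection constants do not depend on $n$. By (3) and (5), the ratio in (4) is eventually at most $C\sqrt n$, so (4) holds for large $n$.

For strict mixability, it suffices to show that, for large $n$, every $\nu'$ with mean zero and $\nu/2\le\nu'\le\nu$ is $n$-mixable. We use the following theorem of Mao, Wang and Wang (2019). For $k\ge3$, a distribution is the law of a sum of $k$ possibly dependent uniform variables on $[-b,b]$ if and only if it is dominated in convex order by the uniform law on $[-kb,kb]$.

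The Lipschitz argument in Step 1 of Appendix B.3 shows that the density $v$ of $\nu$ satisfies
$$v(u)\ge e^{-t^2}/C\qquad(|u|\le G(t),\ t\ge1).$$
Let $b=G(1)/2$, and let $\mathcal U$ be the uniform law on $[-b,b]$. Choose $\theta>0$ with $3\nu/8\ge\theta\,\nu(\mathbb R)\,\mathcal U$, and put $z_0=\theta bn/8$.

*Removing the tails.* Define a linear map $\mathcal K$ on measures as follows. It discards mass in $[-z_0,z_0]$. It sends a unit mass at any other point $z$ to $n-1$ times the translate of $\mathcal U$ centered at $-z/(n-1)$. By the cited theorem, $n-1$ variables with law $\mathcal U$ can have sum zero. Hence $d+\mathcal Kd$ is $n$-mixable for every finite measure $d$ on $\{|z|>z_0\}$.

We claim that $\mathcal K\nu\le\nu/8$ for large $n$. If $G$ is bounded, then $\nu$ has bounded support by (5), and $\mathcal K\nu=0$.

Otherwise, fix $u$ and let $t\ge1$ be least with $G(t)\ge|u|$. A point $z$ that contributes to $\mathcal K\nu$ at $u$ satisfies
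$$|z|\ge\max\{z_0,(n-1)(|u|-b)\}\ge nG(t)/C .$$
By (3) and (5), it comes from a residual with $|\epsilon|\ge nt/C$. The density of $\mathcal K\nu$ at $u$ is therefore at most $Cn\,e^{-n^2t^2/C}$. For large $n$ this is at most $v(u)/8$, uniformly in $u$, which proves the claim.

The map $d\mapsto\mathbb 1\{|z|>z_0\}(\nu'-\mathcal Kd)$ sends $\{0\le d\le\nu\}$ into itself. It is a contraction in the supremum norm of densities relative to $\nu$. Let $d$ be its fixed point. The measure $\nu''=\nu'-d-\mathcal Kd$ is carried by $[-z_0,z_0]$, is at least $3\nu/8$ there, and has mean zero.

*Mixing the remainder.* Let $k=\lfloor\theta n\rfloor$. We can write
$$\nu''/\nu''(\mathbb R)=(k/n)\,\mathcal U+(1-k/n)\,F,$$
where $F$ is a probability law on $[-z_0,z_0]$ with mean zero. Draw one variable from each of the $n-k$ equal-probability quantile strata of $F$. Their sum $W$ has mean zero, and its range has length at most $2z_0$. So $|W|\le2z_0$.

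In convex order, $-W$ is thus dominated by the symmetric law on $\pm2z_0$, and hence by the uniform law on $[-4z_0,4z_0]$. For large $n$ we have $4z_0\le kb$. By the cited theorem, $-W$ can be coupled to equal a sum of $k$ variables with law $\mathcal U$.

The resulting $n$ variables have sum zero, and their laws add up to a multiple of $\nu''$. So $\nu''$ is $n$-mixable, and therefore so is $\nu'$. Part 3 of Theorem 2 gives (6).

### C.3 Symmetric size measures

Let $x$ be even and nondecreasing on $[0,\infty)$. Then $G_+=G_-$, and (3) holds with $K=1$. The ratio in (4) is at most $\sqrt{2n}$, which is less than $n-1$ for $n\ge4$.

Let $\nu'\le\nu$ be $n$-mixable, and let $\check\nu'$ be its reflection, which is also $n$-mixable. Write
$$\nu-\nu'/5=\nu_1+\check\nu'/5,\qquad \nu_1=\nu-(\nu'+\check\nu')/5 .$$
The measure $\nu_1$ is symmetric, and $3\nu/5\le\nu_1\le\nu$. It remains to show that $\nu_1$ is $n$-mixable. For even $n$ this follows by using antithetic pairs.

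Now let $x\equiv1$, so that $\nu$ is standard normal, and let $n\ge5$ be odd. Any other constant $x$ gives the same inclusion probabilities. Three standard normal variables with pairwise correlation $-1/2$ have sum zero. Use them for the part $(3/n)\,\nu_1(\mathbb R)\,\nu$ of $\nu_1$. What remains is nonnegative and symmetric, and it has the fraction $(n-3)/n$ of the total mass. It supplies the other $(n-3)/2$ antithetic pairs.

In both cases $\nu$ is strictly $n$-mixable, and part 3 of Theorem 2 gives (6). ∎
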